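# The Price of Unknown Connectivity in Interference Channels with Partial Message Passing

Claude

*Autonomous unpublished manuscript*

*Abstract*—Aggarwal, Avestimehr and Sabharwal showed that, with 1.5 rounds of message passing, a genie that reveals the global connectivity does not enlarge the class of topologies on which distributed decisions attain the sum capacity. We show that this conclusion does not extend to attaining a fraction of the sum capacity, for any fixed number of rounds. Consider $K$-user linear deterministic interference channels whose users can be split into two groups with no interference inside either group. With the genie, time division attains half of the sum capacity. Without it, the best fraction that can be guaranteed after $d.5$ rounds lies between $K^{-3/d}$ and $11K^{-1/(184(d+1))}$, provided that $K\ge(4d+4)^{32(d+1)}$. The converse covers nonlinear codes of any block length. It holds even when the nodes know the gains and the shape of the network, and lack only the placement of the node identities. Consequently, a constant fraction requires $\Omega(\log K/\log\log K)$ rounds, while $O(\log K)$ rounds suffice.

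## I. INTRODUCTION

A node that learns about a wireless network by exchanging messages with its neighbors remains ignorant of two things: the gains of distant links, and how distant nodes are connected. Connectivity changes more slowly than the gains, so it is often treated as free side information. One would like to know how much of the throughput depends on this assumption.

A round-based model of local knowledge was introduced in [2]. In [1], Aggarwal, Avestimehr and Sabharwal proved that 1.5 rounds allow a strategy that is sum-rate optimal for all gains exactly when each component of the network is one-to-many or fully connected. Their converse hands the topology to every node, whereas their strategy does not use it. They concluded that a topology genie is of no help for universal optimality. The same authors later studied the fraction of the sum capacity that can be guaranteed on other topologies, taking the genie as part of the model [3]. They also showed that coding can beat scheduling. Schemes that use only local connectivity were given in [4]. We know of no earlier converse, valid for general codes, that separates the two models by an unbounded factor.

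For strategies that merely schedule non-interfering users, such a separation follows from the theory of local graph algorithms, begun by Linial [5]. On a $\Delta$-regular tree, a local rule selects independent sets of density at most $(1+o(1))\ln\Delta/\Delta$ [6], although a bipartite graph has one of density at least $1/2$. This does not limit coded strategies. Neighboring users may transmit together and align their interference, using arbitrarily long codes tailored to everything they have learned.

In this paper, we prove a polynomial separation for all codes over the linear deterministic channel. For every $d\ge1$ and all sufficiently large $K$, we construct a $K$-user topology on which the genie guarantees half of the sum capacity, while $d.5$ rounds without it guarantee at most a fraction $O(K^{-c/d})$. Here $c>0$ is an absolute constant. We also give a strategy that attains the fraction $K^{-3/d}$ on every topology, so the order $1/d$ of the exponent is correct. The constants are not optimized, and the converse is informative only for very large $K$.

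The idea of the converse is to attach to each receiver a subspace that nearly contains the codewords of its interferers. We show that the interference nearly fills this subspace, using the entropic Freiman–Ruzsa theorem [9]. We also show that different receivers have nearly the same subspace, using the nonpositive curvature of the space of flags [7], [8]. A user's own codeword lies nearly in the subspaces of its neighbors' receivers. It therefore lies nearly in the subspace that is already filled at its own receiver.

Section II sets up the model, Section III gives the main theorem, and Section IV concludes. The estimate on regular trees that underlies the converse is proved in the appendices.

## II. PROBLEM FORMULATION

We use the model of [1]. User $i$ consists of a transmitter $\mathsf T_i$ and a receiver $\mathsf D_i$, and the $K$ users have independent uniform messages. In each time slot, $\mathsf T_i$ sends $X_i\in\mathbb F_2^q$ and $\mathsf D_j$ observes

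$$Y_j=\sum_{i=1}^K \mathbf S^{\,q-n_{ij}}X_i ,$$

where $\mathbf S$ is the $q\times q$ down-shift matrix and $n_{ij}\in\{0,\dots,q\}$ is the gain from $\mathsf T_i$ to $\mathsf D_j$. The integer $q$ is arbitrary. A *topology* is a set of links containing all direct links. Gains outside the topology are zero, and gains inside it may take any value, including zero. We write $C_{sum}$ for the sum capacity with full information. Entropies are in bits.

The users carry distinct positive integers as identities. After $d.5$ rounds of message passing, the *view* of a transmitter consists of its own identity and of all links within $2d$ hops of it, with their gains and the identities of their end nodes. The view of a receiver extends to $2d+1$ hops, so it contains the view of its transmitter.

**Definition 1.** *A strategy assigns a rate and a sequence of encoders to each transmitter view, and a sequence of decoders to each receiver view. It achieves the fraction $\alpha$ on a topology if, for all gains and all assignments of identities, the error probabilities vanish as the block length grows and*

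$$\sum_i R_i\ \ge\ \alpha\, C_{sum}.$$

*A genie-aided strategy may also use the entire topology, labeled by the identities.*

Universal optimality in the sense of [1], [2] is the case $\alpha=1$.

## III. ACHIEVABLE FRACTION OF THE SUM CAPACITY WITH $d.5$ ROUNDS OF MESSAGE PASSING

We begin with a class of topologies that the genie makes easy.

**Definition 2.** *The conflict graph of a topology has the users as vertices. Two users are adjacent if the transmitter of one is linked to the receiver of the other. The topology is two-colorable if this graph is bipartite.*

On a two-colorable topology, the genie lets all nodes compute the same coloring. The two color classes then transmit in alternate slots. This gives $R_i=n_{ii}/2$, and hence achieves the fraction $1/2$.

**Definition 3.** *Let $\beta_d(K)$ be the supremum of the fractions that a single strategy with $d.5$ rounds and no genie achieves on all two-colorable $K$-user topologies.*

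**Theorem 1.** *Let $d\ge1$ and $m=4d+4$, and consider strategies with $d.5$ rounds and no genie.*

*(a) If $K\ge m^{8m}$, there is a two-colorable $K$-user topology on which no strategy achieves a fraction larger than $11K^{-1/(46m)}$.*

*(b) There is a strategy that, for every $K$, achieves the fraction $K^{-1/\lceil d/3\rceil}$ on every $K$-user topology.*

*In particular, for $K\ge m^{8m}$,*

$$K^{-3/d}\ \le\ \beta_d(K)\ \le\ 11\,K^{-1/(184(d+1))}.$$

The converse reduces to a statement about the infinite $\Delta$-regular tree. Give its vertices independent uniform labels from a finite set. Write $u\sim v$ for adjacency and $B(v,r)$ for the ball of radius $r$ about $v$. A *rule of radius $r$* assigns to each vertex $v$ a value $f(v)$ that depends only on the isomorphism type of the labeled ball $B(v,r)$, rooted at $v$.

**Proposition 1.** *Let $r\ge0$, $N\ge1$ and $\Delta\ge(2r+4)^8$. Let $\mu$ be a rule of radius $r$ whose values are probability distributions on $\mathbb F_2^N$. For fixed labels, let the $X_u$ be independent with laws $\mu(u)$, and put*

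$$J_v=\frac1N\, I\Big(X_v;\ X_v+\sum_{u\sim v}X_u\Big).$$

*Then $\mathbb E J_v\le 4\Delta^{-1/46}$, where the expectation is over the labels.*

The proposition is proved in Appendix A.

*Proof of Theorem 1:* We start with the converse. Put $\Delta=\lfloor K^{1/m}\rfloor$, so that $\Delta\ge m^8$. By the theorem of Erdős and Sachs [13], there is a $\Delta$-regular graph of girth at least $m$ on at most $4\sum_{j=1}^{m-2}(\Delta-1)^j$ vertices. Let $\Gamma$ be its bipartite double cover. It is $\Delta$-regular, has girth at least $m$, and has $K_0\le16\Delta^{m-2}\le K$ vertices.

Take one user for each vertex of $\Gamma$. Link $\mathsf T_u$ to $\mathsf D_v$ when $u=v$ or $u\sim v$, and give all these links the same gain $n\ge1$. Add $K-K_0$ isolated users with zero direct gain; their rates must be zero. The topology is two-colorable, and activating one side of $\Gamma$ shows that

$$C_{sum}\ge K_0n/2. \tag{1}$$

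Fix a strategy that is reliable on this network for every assignment of the identities $1,\dots,K$, and choose the assignment uniformly at random. At block length $L$, the received part of the codeword of user $u$ is a random vector $X_u\in\mathbb F_2^N$, where $N=nL$. For a fixed assignment these vectors are independent, and $Y_v=X_v+\sum_{u\sim v}X_u$.

A hop either stays within a user or follows an edge of $\Gamma$. Hence the law of $X_u$ is determined by the labeled ball $B(u,2d)$. By the girth condition, $B(v,2d+1)$ is isomorphic to a ball in the $\Delta$-regular tree.

We may therefore define a rule $\mu$ of radius $2d$ on the tree, with labels in $\{1,\dots,K\}$. If the labels in $B(u,2d)$ are distinct, $\mu(u)$ is the law prescribed by the strategy. Otherwise it is the point mass at zero. Proposition 1 applies because $\Delta\ge(4d+4)^8$.

The ball $B(v,2d+1)$ has at most $2\Delta^{2d+1}$ vertices. Independent labels on it contain a repetition with probability at most $2\Delta^{4d+2}/K\le2\Delta^{-2}$. Conditioned on being distinct, they are distributed as the identities in the corresponding ball of $\Gamma$. Since $0\le J_v\le1$, every user $v$ of $\Gamma$ satisfies

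$$\mathbb E\,\frac{I(X_v;Y_v)}{nL}\ \le\ 4\Delta^{-1/46}+2\Delta^{-2}\ \le\ 5\Delta^{-1/46}.$$

This holds for every $L$, and there are finitely many assignments. Fano's inequality therefore gives $\mathbb ER_v\le5n\Delta^{-1/46}$. By (1) and $\Delta\ge K^{1/m}/2$, some assignment has

$$\frac{\sum_vR_v}{C_{sum}}\ \le\ 10\Delta^{-1/46}\ \le\ 11K^{-1/(46m)}.$$

This proves (a).

For achievability, we schedule subnetworks that have full information about themselves, as in [3], [4]. The trade-off between radius and coverage is that of Linial and Saks [10]. We obtain it from a random ordering as in [11], with a telescoping estimate as in [12].

Let $s=\lceil d/3\rceil$, so that $3s-2\le d$. Balls now refer to the conflict graph. A *pattern* consists of an integer $b\in\{0,\dots,s-1\}$ and a linear order on the identities. Under a pattern, the *leader* of user $u$ is the first user of $B(u,b+1)$. Call $u$ *active* if its leader lies in $B(u,b)$. A *cluster* is the set of all active users with a given leader.

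If two active users are adjacent, the leader of each lies in the ball of radius $b+1$ about the other, so their leaders coincide. Thus different clusters do not interfere. For a uniformly random pattern, the inequality of arithmetic and geometric means gives

$$\Pr(u\text{ is active})=\frac1s\sum_{b=0}^{s-1}\frac{|B(u,b)|}{|B(u,b+1)|}\ \ge\ |B(u,s)|^{-1/s}\ \ge\ K^{-1/s}. \tag{2}$$

Transmitters of adjacent users are two hops apart. Hence $\mathsf T_u$ knows every link incident with a user in $B(u,d-1)$. All members of its cluster lie in $B(u,2s-2)$, and it can compute $B(w,s)$ for every $w$ in that ball, since $(2s-2)+(s-1)\le d-1$. So, given the pattern, each active user knows its cluster and all gains inside it.

Fix in advance one pattern for each time slot, in such a way that the restrictions of the patterns to any finite set of identities are equidistributed. Independent uniform choices of $b$, with orders induced by independent uniform real ranks, have this property almost surely.

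For a set $Q$ of users, let $p_Q$ be the limiting fraction of slots in which $Q$ is a cluster. The members of $Q$ know these slots. Over them they use a sequence of codes attaining the sum capacity $C_{sum}(Q)$ of the subnetwork on $Q$, selected by a fixed convention. Inactive users are silent. The error probabilities vanish, and the sum rate is $\sum_Qp_QC_{sum}(Q)$.

Let $(R_u^*)$ attain $C_{sum}$ in the whole network. Its restriction to $Q$ is achievable in the subnetwork on $Q$. Indeed, fix the other messages at values that minimize the total error probability in $Q$, and let the receivers add the resulting fixed interference themselves. Using (2),

$$\sum_Qp_QC_{sum}(Q)\ \ge\ \sum_uR_u^*\Pr(u\text{ is active})\ \ge\ K^{-1/s}C_{sum}.$$

This proves (b). ∎

The converse uses one graph and one choice of gains, so the strategy may be designed with both in mind. The decoders may have full information. Common randomness independent of the identities does not help, since the bound on mutual information holds for each of its values. As $n$ is arbitrary, the bound also survives the gain-independent additive slack allowed in [3].

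**Corollary 1.** *Fix $0<\alpha<1$. As $K\to\infty$, the least $d$ with $\beta_d(K)\ge\alpha$ is $\Omega(\log K/\log\log K)$ and $O(\log K)$.*

*Proof:* If $K$ is large and $m\le\ln K/(8\ln\ln K)$, then $m^{8m}\le K$ and $K^{1/m}\ge(\ln K)^8$. Part (a) gives $\beta_d(K)\le11(\ln K)^{-4/23}<\alpha$. Part (b) gives $\beta_d(K)\ge\alpha$ once $d\ge3\ln K/\ln(1/\alpha)$. ∎

## IV. CONCLUSIONS

Global connectivity information is irrelevant to universal optimality with 1.5 rounds [1]. For approximate optimality in linear deterministic networks, it is worth a factor $K^{\Theta(1/d)}$ in the worst case, for every fixed $d$ and large $K$. On the networks constructed here, one bit of advice per user, its color, secures half of the sum capacity. No code can match this with $o(\log K/\log\log K)$ rounds of message passing.

We have not determined the constant in the exponent, and the $\log\log K$ gap in Corollary 1 remains. The gap would close if Proposition 1 held with no relation between $\Delta$ and $r$. The corresponding question for Gaussian channels is also left open.

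## APPENDIX A
## LOCALLY CHOSEN CODES ON THE REGULAR TREE

We first state two lemmas, proved in Appendices B and C, and then deduce Proposition 1.

A rule takes finitely many values. The joint law of any collection of rules is invariant under the automorphisms of the tree, which act transitively on ordered pairs of adjacent vertices. Inside an expectation, we may thus replace an average over neighbors by one fixed neighbor. We refer to this as *symmetry*.

Let $(\mathcal X,\rho)$ be a complete CAT(0) space. A random point $\xi$ with finitely many values has a *barycenter* $\operatorname{bar}\xi$, the unique minimizer of $z\mapsto\mathbb E\rho(\xi,z)^2$. We use the following standard facts [14].

- **(B1)** $\mathbb E\rho(\xi,z)^2\ge\mathbb E\rho(\xi,\operatorname{bar}\xi)^2+\rho(\operatorname{bar}\xi,z)^2$ for all $z\in\mathcal X$.
- **(B2)** $\rho(\operatorname{bar}\xi,\operatorname{bar}\xi')\le\mathbb E\rho(\xi,\xi')$ for any jointly distributed $\xi,\xi'$.
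- **(B3)** $\ell(\operatorname{bar}\xi)\le\mathbb E\ell(\xi)$ for every continuous convex function $\ell$.
- **(B4)** In any quadrilateral, the sum of the squared diagonals is at most the sum of the squared sides.

Write $\|\xi,\xi'\|=(\mathbb E\rho(\xi,\xi')^2)^{1/2}$, which satisfies the triangle inequality. For an $\mathcal X$-valued rule $f$, put

$$\sigma(f)=\min_{z\in\mathcal X}\|f(v),z\|.$$

For fixed labels, let $Af(v)$ be the barycenter of $f(u)$ over a uniformly chosen neighbor $u$ of $v$. If $f$ has radius $r$, then $Af$ is a rule of radius $r+1$.

**Lemma 1.** *If $f$ is a rule of radius $r$ with values in a complete CAT(0) space and $\Delta\ge(2r+2)^8$, then $\sigma(Af)\le\sqrt2\,\Delta^{-1/8}\sigma(f)$.*

**Lemma 2.** *Let $W$ be a finite-dimensional space over $\mathbb F_2$ and let $0<t<1$. Let $(\xi_i,Z_i)$, $1\le i\le\Delta$, be independent finitely valued pairs with $\xi_i\in W$. Suppose that every linear map $\pi$ on $W$ satisfies*

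$$\frac1\Delta\sum_iH(\pi\xi_i\mid Z_i)\ \ge\ t\dim\pi(W).$$

*Then*

$$H\Big(\sum_i\xi_i\ \Big|\ Z_1,\dots,Z_\Delta\Big)\ \ge\ \Big(1-\frac{2\Delta^{-1/23}}t\Big)\dim W.$$

*Proof of Proposition 1:* Put $\tau=\Delta^{-1/46}$ and $\lambda=\sqrt2\,\Delta^{-1/8}$. Since $J_v\le1$, we may assume $\tau\le1/4$.

**(a) The space of flags.** Let $\mathcal X$ be the set of non-increasing families $x=(x_t)_{0<t\le1}$ of subspaces of $\mathbb F_2^N$. Families that differ at finitely many $t$ are identified. Each basis $e_1,\dots,e_N$ determines a cube in $\mathcal X$, in which $a\in[0,1]^N$ represents the family $x_t=\operatorname{span}\{e_i:a_i\ge t\}$.

The set $\mathcal X$ is the orthoscheme complex of the subspace lattice. We use the following known facts, with distances divided by $\sqrt N$; see [8] and [7, Lemma 2.4 and Propositions 2.5, 2.6].

- Any two points of $\mathcal X$ lie in a common cube.
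- There is a complete CAT(0) metric $\rho$ on $\mathcal X$ that equals $\|a-a'\|_2/\sqrt N$ on every cube.
- If $\varphi$ is submodular, meaning $\varphi(W)+\varphi(W')\ge\varphi(W+W')+\varphi(W\cap W')$, then $x\mapsto\int_0^1\varphi(x_t)\,dt$ is convex.

Suppose that $\psi_t(W)$ changes by at most $1/N$ in absolute value when one dimension is added to $W$. Computing in a cube containing $x$ and $x'$ gives

$$\int_0^1|\psi_t(x_t)-\psi_t(x'_t)|\,dt\ \le\ \frac{\|a-a'\|_1}N\ \le\ \rho(x,x'). \tag{3}$$

For fixed labels, define

$$\varphi_u(W)=\frac{H(X_u\bmod W)}N,\qquad \ell_u(x)=\int_0^1\Big(\varphi_u(x_t)+\frac{t\dim x_t}N\Big)dt.$$

The function $\varphi_u$ is submodular. Indeed, $X_u\bmod W$ and $X_u\bmod W'$ together are equivalent to $X_u\bmod(W\cap W')$, and each determines $X_u\bmod(W+W')$.

Adding one dimension to $W$ decreases $\varphi_u(W)$ by an amount in $[0,1/N]$. So (3) applies both to $\varphi_u$ and to the integrand of $\ell_u$. In particular, $\ell_u$ is 1-Lipschitz.

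The second term of $\ell_u$ integrates to $\frac12\rho(x,o)^2$, where $o$ is the zero flag. By the CAT(0) inequality, along any geodesic $\gamma:[0,1]\to\mathcal X$,

$$\ell_u(\gamma_\theta)\le(1-\theta)\ell_u(\gamma_0)+\theta\ell_u(\gamma_1)-\tfrac12\theta(1-\theta)\rho(\gamma_0,\gamma_1)^2. \tag{4}$$

**(b) The flag of a receiver.** Let $W_v(t)$ minimize

$$\Psi_{v,t}(W)=\frac1\Delta\sum_{u\sim v}\varphi_u(W)+\frac{t\dim W}N,$$

with ties broken by a fixed order on the subspaces. These minimizers are nested, by the usual argument for Harder–Narasimhan filtrations. Let $t<t'$, $W=W_v(t)$ and $W'=W_v(t')$. Submodularity gives

$$\Psi_{v,t}(W+W')+\Psi_{v,t'}(W\cap W')\le\Psi_{v,t}(W)+\Psi_{v,t'}(W')-\frac{t'-t}N\dim\frac{W'}{W\cap W'},$$

so minimality forces $W'\subseteq W$.

Thus $y(v)=(W_v(t))_t$ is an $\mathcal X$-valued rule of radius $r+1$. It minimizes $\bar\ell_v=\frac1\Delta\sum_{u\sim v}\ell_u$, because it minimizes the integrand at every $t$. Average (4) over $u\sim v$, take $\gamma_0=y(v)$, and let $\theta\to0$. This yields

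$$\bar\ell_v(z)\ \ge\ \bar\ell_v(y(v))+\tfrac12\rho(y(v),z)^2\qquad\text{for all }z\in\mathcal X. \tag{5}$$

**(c) Neighboring receivers have nearly the same flag.** Fix adjacent vertices $u,v$. Choose a deterministic point $z$ with $\|Ay(u),z\|=\sigma(Ay)$. The Lipschitz property, followed by (B3) and symmetry, gives

$$\mathbb E\ell_u(z)\ \le\ \mathbb E\ell_u(Ay(u))+\sigma(Ay)\ \le\ \mathbb E\ell_u(y(v))+\sigma(Ay).$$

On the other hand, (5) and symmetry give

$$\mathbb E\ell_u(z)\ \ge\ \mathbb E\ell_u(y(v))+\tfrac12\|y(v),z\|^2.$$

Lemma 1 applies to $y$ because $\Delta\ge(2r+4)^8$. Hence

$$\tfrac12\|y(v),z\|^2\le\sigma(Ay)\le\lambda\sigma(y)\le\lambda\|y(v),z\|.$$

It follows that $\|y(v),z\|\le2\lambda$. The same bound holds at $u$, so

$$\mathbb E\rho(y(u),y(v))\le4\lambda. \tag{6}$$

Comparing $W_u(t)$ with the whole space shows that $\Psi_{u,t}(W_u(t))\le t$. Since $v$ is a neighbor of $u$, symmetry gives $\mathbb E\varphi_v(W_u(t))\le t$. Now (3) and (6) imply

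$$\frac1\tau\int_\tau^{2\tau}\mathbb E\varphi_v(W_v(t))\,dt\ \le\ \frac{3\tau}2+\frac{4\lambda}\tau\ \le\ 2\tau. \tag{7}$$

The last step uses $\lambda=\sqrt2\,\tau^{23/4}$ and $\tau\le1/4$.

**(d) The interference fills the subspace.** Fix the labels and $t\in[\tau,2\tau]$, and write $W=W_v(t)$. Let $P$ be a linear projection onto $W$. For $u\sim v$, put $\xi_u=PX_u$ and $Z_u=X_u\bmod W$, and let $Z=(Z_u)_{u\sim v}$.

If $\pi$ is a linear map on $W$ with kernel $W'$, the pair $(\pi\xi_u,Z_u)$ is equivalent to $X_u\bmod W'$. The inequality $\Psi_{v,t}(W')\ge\Psi_{v,t}(W)$ therefore reads

$$\frac1\Delta\sum_{u\sim v}H(\pi\xi_u\mid Z_u)\ \ge\ t(\dim W-\dim W').$$

This is the hypothesis of Lemma 2. Let $S=\sum_{u\sim v}X_u$. Since $Z_u$ determines $X_u-PX_u$, the lemma gives

$$H(S\mid Z)\ \ge\ (1-2\tau^2/t)\dim W\ \ge\ \dim W-2\tau N.$$

The vector $X_v$ is independent of $(S,Z)$, and $Z$ determines $S\bmod W$. Therefore

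$$\begin{aligned}
I(X_v;X_v+S)&\le H(X_v+S\mid Z)-H(S\mid Z)\\
&\le H(X_v\bmod W)+\dim W-H(S\mid Z).
\end{aligned}$$

Thus $J_v\le\varphi_v(W_v(t))+2\tau$. Averaging over $t\in[\tau,2\tau]$ and over the labels, and using (7), gives $\mathbb EJ_v\le4\tau$. ∎

## APPENDIX B
## AVERAGING LOCAL RULES IN CAT(0) SPACES

For real-valued rules, Lemma 1 is known with the sharp factor $2\sqrt{\Delta-1}/\Delta$ at every radius [15]. That proof uses linearity, which barycenters lack; see [16] for the theory of nonlinear spectral gaps. We instead reduce the radius one step at a time, in the spirit of round elimination [5].

*Proof of Lemma 1:* For a rule $f$, write $s_0=\sigma(f)$, $s_1=\sigma(Af)$ and $s_2=\sigma(A^2f)$.

**(a) A substitute for the Cauchy–Schwarz inequality.** We claim that $s_2\le s_1\le s_0$ and

$$s_1^2\le s_2(s_0+s_1). \tag{8}$$

Fix $u\sim v$, and put $x=f(u)$, $y=Af(v)$ and $w=A^2f(u)$. Apply (B1) to the average defining $y$, with a deterministic test point $z$. Apply it also to the average defining $w$, with test point $x$. Taking expectations and using symmetry,

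$$\|x,z\|^2\ge\|x,y\|^2+\|y,z\|^2,\qquad \|x,y\|^2\ge\|y,w\|^2+\|x,w\|^2. \tag{9}$$

Choosing $z$ with $\|x,z\|=s_0$ shows that $s_1\le s_0$ and $\|x,w\|\le\|x,y\|\le s_0$. Applied to the rule $Af$, the first conclusion gives $s_2\le s_1$.

Now choose $z$ with $\|w,z\|=s_2$. Then $\|y,z\|\ge s_1$, $\|y,w\|\ge s_1-s_2$ and $\|x,z\|\le\|x,w\|+s_2$. By (9),

$$s_1^2+(s_1-s_2)^2\ \le\ \|x,z\|^2-\|x,w\|^2\ \le\ 2s_0s_2+s_2^2.$$

This rearranges to (8).

**(b) Averaging nearly reduces the radius.** Put $\eta=\sqrt2\,\Delta^{-1/4}$. Regard constants as rules of radius $-1$, with $B(v,-1)$ empty. We claim that if $f$ has radius $j\ge0$, there is a rule $g$ of radius $j-1$ with

$$\sigma(g)\le s_1,\qquad \|Af(v),g(v)\|\le\eta^2s_0. \tag{10}$$

Let $F=Af(v)$, and let $g(v)$ be the barycenter of the conditional law of $F$ given the labels in $B(v,j-1)$. By invariance under automorphisms, $g$ is a rule. Applying (B1) conditionally gives $\sigma(g)\le s_1$.

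Take an independent second labeling. For a vertex set $I$, let $F^I$ be the value of $F$ when the second labeling is used on $I$, and put $\mathcal E(I)=\|F,F^I\|^2$. For disjoint $I,I'$, apply (B4) to the quadrilateral $F,F^I,F^{I\cup I'},F^{I'}$. Both diagonals have mean square $\mathcal E(I\cup I')$. Two sides have mean square $\mathcal E(I)$, and two have mean square $\mathcal E(I')$. Hence

$$\mathcal E(I\cup I')\le\mathcal E(I)+\mathcal E(I').$$

This is Enflo's argument [17].

Let $u_1,\dots,u_\Delta$ be the neighbors of $v$. Let $I_i$ consist of the vertices in the branch through $u_i$ whose distance from $v$ is $j$ or $j+1$; the vertex $v$ belongs to no branch. For $i'\ne i$, every vertex of $I_i$ is at distance more than $j$ from $u_{i'}$. So relabeling $I_i$ affects only the term $f(u_i)$ of the average. By (B2),

$$\mathcal E(I_i)\le\Delta^{-2}\|f(u_i),f(u_i)^{I_i}\|^2\le4s_0^2/\Delta^2.$$

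For $I=\bigcup_iI_i$, the points $F$ and $F^I$ are conditionally independent copies given the labels in $B(v,j-1)$. The minimizing property of the barycenter now gives

$$\|F,g(v)\|^2\le\mathcal E(I)\le4s_0^2/\Delta=\eta^4s_0^2,$$

which proves (10).

**(c) Induction on the radius.** Put $a_j=2(j+1)\eta$. We show that $s_1\le a_js_0$ for every rule of radius $j$, where $-1\le j\le r$. This is clear if $j=-1$ or $s_0=0$.

Otherwise take $g$ from (10). By (B2) and symmetry, $\|A^2f(v),Ag(v)\|\le\eta^2s_0$. The induction hypothesis then gives

$$s_2\le\sigma(Ag)+\eta^2s_0\le a_{j-1}s_1+\eta^2s_0.$$

With $\kappa=s_1/s_0$, inequality (8) yields $\kappa^2\le(a_{j-1}\kappa+\eta^2)(1+\kappa)$. Suppose that $\kappa>a_j$. Then $\kappa>2\eta$, so

$$\frac\kappa{1+\kappa}\le a_{j-1}+\frac\eta2.$$

However, $\Delta\ge(2r+2)^8$ implies $4(j+1)^2\eta\le\sqrt2$, and therefore

$$\frac\kappa{1+\kappa}>a_j-a_j^2\ge a_{j-1}+(2-\sqrt2)\eta>a_{j-1}+\frac\eta2.$$

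This contradiction completes the induction. Finally, $a_r\le\Delta^{1/8}\eta=\sqrt2\,\Delta^{-1/8}$. ∎

## APPENDIX C
## ENTROPY OF A SUM OF MANY INTERFERERS

For random vectors $\xi,\zeta$ in a finite space over $\mathbb F_2$, the entropic Ruzsa distance is

$$d_R[\xi;\zeta]=H(\xi'+\zeta')-\tfrac12H(\xi)-\tfrac12H(\zeta),$$

where $\xi',\zeta'$ are independent copies of $\xi,\zeta$. It is symmetric and nonnegative, and it satisfies the triangle inequality. Gowers, Green, Manners and Tao [9, Theorem 1.8] proved that there is always a subspace $V$ whose uniform distribution $U_V$ satisfies

$$d_R[\xi;U_V]\le6\,d_R[\xi;\zeta]. \tag{11}$$

We iterate this theorem. A related statement about sums of many independent vectors appears in [18].

*Proof of Lemma 2:* Call a pair $(\xi,Z)$ with $\xi\in W$ *$t$-spread* if $H(\pi\xi\mid Z)\ge t\dim\pi(W)$ for every linear map $\pi$ on $W$.

**(a) One doubling.** Let $(\xi,Z)$ be $t$-spread, and let $(\xi',Z')$ be an independent copy. We claim that $(\xi+\xi',(Z,Z'))$ is $t'$-spread, where

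$$t'=t+t(1-t)/14.$$

A linear image of a $t$-spread pair is $t$-spread in the image space, so it suffices to treat the identity map. Put

$$M=\dim W,\qquad h=H(\xi\mid Z),\qquad \delta=H(\xi+\xi'\mid Z,Z')-h.$$

Let $\xi_z$ have the law of $\xi$ given $Z=z$. Then $\delta=\mathbb E_{z,z'}d_R[\xi_z;\xi_{z'}]$. Choose $z_0$ with $\mathbb E_zd_R[\xi_z;\xi_{z_0}]\le\delta$, and then $z_1$ with $d_R[\xi_{z_0};\xi_{z_1}]\le\delta$. By (11) and the triangle inequality, some subspace $V\subseteq W$ satisfies $\mathbb E_zd_R[\xi_z;U_V]\le7\delta$.

Put $a=H(\xi\bmod V\mid Z)$. Since $H(\xi_z+U_V)=H(\xi_z\bmod V)+\dim V$, the last bound says that

$$2a+\dim V-h\le14\delta.$$

Spreadness gives $a\ge t(M-\dim V)$. Also $a+\dim V-h\ge0$. Hence

$$t(M-h)=t(M-\dim V)+t(\dim V-h)\le a+(a+\dim V-h)\le14\delta.$$

Because $h\ge tM$, we conclude that $h+\delta\ge h+t(M-h)/14\ge t'M$. This proves the claim.

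**(b) Repeated doubling.** We have

$$\frac{t'}{1-t'}=\frac t{1-t}\cdot\frac{15-t}{14-t}\ \ge\ \frac{15}{14}\cdot\frac t{1-t},$$

and $(15/14)^{11}>2$. So if $k$ is a power of two, the sum of $k$ independent copies of $\xi$, conditioned on all their side information, has entropy at least $(1-k^{-1/11}/t)M$.

**(c) Unequal summands.** Let $\iota$ be an independent uniform index in $\{1,\dots,\Delta\}$. The hypothesis of the lemma says that $(\xi_\iota,(\iota,Z_\iota))$ is $t$-spread. Apply (b) to this pair, with $k$ a power of two satisfying $\frac12\Delta^{11/23}<k\le\Delta^{11/23}$.

Let $h^*=H(\sum_i\xi_i\mid Z_1,\dots,Z_\Delta)$. When the $k$ sampled indices are distinct, the conditional entropy of the sampled sum is at most $h^*$. Indeed, it is obtained from $h^*$ by conditioning further on the unsampled vectors. The indices fail to be distinct with probability at most $k^2/(2\Delta)$, and in that case the entropy is at most $M$. Therefore

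$$h^*\ \ge\ \Big(1-\frac{k^{-1/11}}t-\frac{k^2}{2\Delta}\Big)M\ \ge\ \Big(1-\Big(\frac{2^{1/11}}t+\frac12\Big)\Delta^{-1/23}\Big)M\ \ge\ \Big(1-\frac{2\Delta^{-1/23}}t\Big)M.$$

This proves the lemma. ∎
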